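# Perfect Parallelization When the Mini-Batch Arrives Late

Claude

*Autonomous unpublished manuscript*

**Abstract.** With momentum, mini-batch SGD solves an interpolating quadratic problem of condition number $\kappa$ in $\tilde O(\kappa/m+\sqrt\kappa)$ steps of $m$ samples each. This presumes that all $m$ gradients are available at once, although gradients from different workers take different times to arrive. We ask how large a mini-batch effectively is when only $V(r)$ of its samples have arrived after $r$ rounds. The answer is the harmonic mean of $V(0),V(1),\dots$ over the time scale of convergence. We attain it with a heavy ball method that never waits, and whose friction is matched to the noise caused by late samples. For every arrival profile, we prove a matching lower bound for linear methods with constant coefficients and arbitrary memory. Time-varying coefficients can improve the rate by at most a factor $O(\sqrt{\log\kappa})$. Consequently, latency costs only a constant factor on balanced trees and planar grids. On every connected network, $O((\kappa/m+\sqrt{\kappa\log\kappa})\log(\kappa/\epsilon))$ rounds suffice, regardless of its diameter or spectral gap.

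## 1 Introduction

We study the problem
$$\min_{\mathbf w}\ F(\mathbf w)=\mathbb E_\xi[f(\mathbf w;\xi)],$$
where the functions $f(\cdot;\xi)$ are smooth convex quadratics with a common minimizer $\mathbf w^*$. This interpolation setting includes consistent least squares and the randomized Kaczmarz method. Stochastic gradient descent (SGD) reaches relative error $\epsilon$ after $O(\kappa\log(1/\epsilon))$ samples, where $\kappa$ is the stochastic condition number, but it processes them one at a time.

Garg and Dereziński [1] showed that classical momentum removes most of this sequential dependence. If $\mathbf g_t$ averages $m$ stochastic gradients at $\mathbf w_t$, then a tuned heavy ball iteration
$$\mathbf w_{t+1}=\mathbf w_t-\alpha\,\mathbf g_t+\beta(\mathbf w_t-\mathbf w_{t-1})\tag{1}$$
needs $O((\kappa/m+\sqrt\kappa)\log(\kappa/\epsilon))$ steps. Up to $\sqrt\kappa$ workers can therefore share the job with essentially no extra work. They call this *perfect parallelization*.

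This count treats the average in (1) as instantaneous. On a parallel machine the mini-batch trickles in: first the server's own sample, then those of its neighbors, then those of distant workers. Suppose that $V(r)$ samples arrive within $r$ rounds. The usual remedy is to hold the iterate fixed for about $r$ rounds and collect about $rV(r)$ gradients. By [1], this takes
$$\tilde O\Big(\min_{r\ge0}\Big\{\frac{\kappa}{V(r)}+(r+1)\sqrt\kappa\Big\}\Big)\tag{2}$$
rounds. Latency now multiplies the accelerated term. On a planar grid of workers, (2) is never better than $\kappa^{2/3}$, and on a path it is never better than $\kappa^{3/4}$. Is this loss necessary? More generally, what is the effective size of a mini-batch that arrives late?

### 1.1 Our contributions

We answer this question for every arrival profile with $V(0)\ge1$:

> *The effective size of a late mini-batch is the harmonic mean, over time, of the number of samples that have arrived.*

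**Main result.** Let $\tau_*$ be the least positive integer $\tau$ with
$$\tau^2\ \ge\ \kappa\Big(1+\sum_{r=0}^{\tau-1}\frac1{V(r)}\Big).\tag{3}$$
Then $\tau_*$ is of order $\kappa/m_{\rm eff}+\sqrt\kappa$, where $m_{\rm eff}$ is the harmonic mean of $V(0),\dots,V(\tau_*-1)$. We give an explicit momentum method that converges in $O(\tau_*\log(\kappa/\epsilon))$ rounds (Theorem 1). No linear method with constant coefficients has a time scale of smaller order, however much memory it uses (Theorem 2). Time-varying coefficients cannot go below order $\tau_*/\sqrt{\log\kappa}$ (Theorem 3).

**Applications.** The table compares the two time scales when $m\ge\kappa$. For general $m$, add $\kappa/m$ to the last column.

| Arrangement of workers | Order of $V(r)$, capped at $m$ | Waiting, (2) | This paper, $\tau_*$ |
|---|---|---|---|
| No delay | $m$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Balanced binary tree | $2^{r/2}$ | $\sqrt\kappa\log\kappa$ | $\sqrt\kappa$ |
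| Planar grid | $(r+1)^2$ | $\kappa^{2/3}$ | $\sqrt\kappa$ |
| Path | $r+1$ | $\kappa^{3/4}$ | $\sqrt{\kappa\log\kappa}$ |
| All but one delayed by $d\in[1,\kappa]$ | $1$, then $m$ | $\min\{\kappa,d\sqrt\kappa\}$ | $\sqrt{\kappa d}$ |

The path is the worst connected network. Hence every connected network parallelizes perfectly up to $\sqrt{\kappa/\log\kappa}$ workers, with one vector sent per edge and direction in each round (Corollary 1).

### 1.2 Overview of our techniques

**Limitations of prior approaches.** The analysis in [1] reduces the dynamics to $2\times2$ blocks. With delays, the state is as long as the largest delay, and the noise is correlated in time. Methods that step directly along stale gradients face a further obstacle: the delay enters their mean dynamics, where it conflicts with momentum [9].

**Our approach.** We work with generating functions and use three ideas.

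1. **Bias: *late samples serve only as corrections*.** We step immediately with the samples at hand. When more samples of an old mini-batch arrive, we add the resulting change in its average. These corrections have mean zero, so only the noise is delayed.
2. **Variance: *friction matched to the noise*.** We give the momentum a friction whose strength at each frequency equals the noise power there, plus a small constant. One contour integral then bounds the noise amplification for all eigenvalues and all profiles.
3. **Optimality: *a budget on friction*.** Any method must absorb noise of power about $1/V(r)$ at frequency $1/r$. Poisson's formula limits the total friction available to a fast method. Adding the demands over all $r$ produces the sum in (3).

## 2 Further related work

Stochastic contraction processes were introduced by Dereziński and Dong [2]. Without delays, the effect of batch size on momentum under interpolation is studied in [1, 3, 4]. Morwani et al. [5] prove lower bounds for heavy ball on Gaussian data.

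Agarwal and Duchi [6] aggregate delayed gradients along a spanning tree, and show that delay is asymptotically negligible when additive noise dominates the error. Under interpolation there is no such noise floor. If *every* gradient is delayed by $d$, then order $d\sqrt\kappa$ rounds are necessary even without noise [7], and waiting is optimal [7, 8]. Gürbüzbalaban et al. [9] design accelerated momentum methods for a common fixed delay. The last row of our table shows that one prompt sample per round reduces the factor $d$ to $\sqrt d$.

The closest model is that of Tyurin and Richtárik [10], who allow arbitrary computation and communication times and assume bounded variance. Their methods, including the accelerated ones, collect a batch at one point and discard stale gradients. This is the strategy behind (2), and they prove it nearly optimal for smooth nonconvex problems. The harmonic means in their bounds are of computation times, a different quantity from ours. For gossip without momentum, Vogels, Hendrikx and Jaggi [11] introduced an effective number of neighbors, which is similar in spirit to $m_{\rm eff}$.

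Several of our tools are borrowed. Replacing a local gradient by the global average once it arrives is the idea of delayed gradient averaging [12], which we apply at every arrival time. Matching friction to noise is the fluctuation–dissipation principle [13], whose white-noise form is familiar for SGD [14]. Lemma 1 is a mean-square small-gain argument in the tradition of [15], and related generating-function analyses appear in [7, 16]. Mapping a slit plane conformally to obtain a rate lower bound comes from gain-margin theory [17]. To our knowledge, the characterization (3) and the lower bounds for general arrival profiles are new.

## 3 Late mini-batch framework

**Notation.** We write $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$. The relations $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C$ denotes an absolute constant. For a power series $S(z)=\sum_tS_tz^t$, let $\mathcal E_R(S)=\sum_t|S_t|^2R^{2t}$. The mean over the circle $|z|=R$ is $\langle\cdot\rangle_R$. If $S$ is holomorphic on $|z|\le R$, then $\mathcal E_R(S)=\langle|S|^2\rangle_R$.

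**Stochastic contractions.** We use the model of [1, 2], with smoothness normalized to one.

**Definition 1.** Let $\mathbf\Pi_{t,i}$, for $t\ge0$ and $1\le i\le m$, be independent random symmetric matrices with $\mathbf 0\preceq\mathbf\Pi_{t,i}\preceq\mathbf I$ and common mean $\bar{\mathbf\Pi}$. For each $t$, the $m$ matrices are identically distributed. The process has *condition number at most $\kappa$*, where $\kappa\ge1$, if the nonzero eigenvalues of $\bar{\mathbf\Pi}$ are at least $1/\kappa$.

The $i$-th stochastic gradient at $\mathbf w_t$ is $\mathbf g_{t,i}=\mathbf\Pi_{t,i}\mathbf\Delta_t$, where $\mathbf\Delta_t=\mathbf w_t-\mathbf w^*$. The initial error $\mathbf\Delta_0\in\operatorname{range}(\bar{\mathbf\Pi})$ is deterministic.

**Late arrivals.** One mini-batch is requested in each round, and its $i$-th sample arrives $d_i$ rounds late.

**Definition 2.** Fix integers $0=d_1\le\dots\le d_m$. The *arrival profile* is $V(r)=\#\{i:d_i\le r\}$, for real $r$. A *linear method* has iterates
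$$\mathbf w_t=\mathbf w_0-\sum_{i=1}^m\ \sum_{0\le u<t-d_i}h_{t,u,i}\,\mathbf g_{u,i},\tag{4}$$
with real coefficients fixed in advance. These may depend on $\kappa$ and the delays. The method is *stationary* if $h_{t,u,i}=h_{t-u,i}$.

Stationary methods include heavy ball, Nesterov momentum, and any other constant-coefficient linear recursion with any number of buffers.

**Definition 3.** Let $H(\tau)=\sum_{r=0}^{\tau-1}1/V(r)$. Let $\tau_*$ be the least positive integer with $\tau_*^2\ge\kappa(1+H(\tau_*))$, and let $m_{\rm eff}=\tau_*/H(\tau_*)$.

**Proposition 1.** *For positive integers $k,\tau$ we have $H(k\tau)\le kH(\tau)$. If $k\tau^2\ge\kappa(1+H(\tau))$, then $\tau_*\le k\tau$. Moreover, $\tau_*\le\lceil2\kappa\rceil$ and $\tau_*\asymp\kappa/m_{\rm eff}+\sqrt\kappa$.*

The proof is in Appendix D.

**Example 1: Networks.** Place $m$ workers on a connected graph, with one acting as the server. In each round, a worker evaluates one stochastic gradient and may send one vector to each neighbor. A worker at distance $k$ from the server has $d_i=2k$. Thus $V(r)$ is the number of vertices within distance $r/2$ of the server.

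**Example 2: Bernoulli instances.** In dimension one, let $\Delta_0=1$, and let $\Pi_{t,i}\in\{0,1\}$ have mean $\lambda\in[1/\kappa,1/2]$. This is the first coordinate of randomized Kaczmarz on a diagonal $2\times2$ system with row probabilities $\lambda$ and $1-\lambda$. Our lower bounds use only these instances.

## 4 Main result

The method has one parameter, a positive integer $\tau$. Put $\beta=\tau/(\tau+1)$ and $\rho=\sqrt\beta$. Define the partial averages and the corrected gradient by
$$\mathbf g_t^{(r)}=\frac1{V(r)}\sum_{i:\,d_i\le r}\mathbf g_{t,i},\qquad
\hat{\mathbf g}_t=\mathbf g_t^{(0)}+\sum_{r=1}^{\tau-1}\big(\mathbf g_{t-r}^{(r)}-\mathbf g_{t-r}^{(r-1)}\big),\tag{5}$$
where gradients at negative times are zero. With $q_r=1/V(r-1)-1/V(r)$, define
$$\Gamma(z)=\frac1\tau+\frac1{V(\tau-1)}+\sum_{r=1}^{\tau-1}q_r\,(1+\beta^{-r}-2z^r),$$
$$Q(z)=\sum_kQ_kz^k=1-\beta z+\frac{(1-\beta z^2)\Gamma(z)-(1-\beta)\Gamma(1)z}{1-z}.$$
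The numerator vanishes at $z=1$, so $Q$ is a polynomial. Also $Q_0=1+\Gamma(0)>0$. Setting $\mathbf w_t=\mathbf w_0$ for $t<0$, the update is
$$\mathbf w_{t+1}=\mathbf w_t-\frac{\rho}{Q_0}\hat{\mathbf g}_t-\sum_{k\ge1}\frac{Q_k}{Q_0}(\mathbf w_{t+1-k}-\mathbf w_{t-k}).\tag{6}$$
This is a heavy ball method with several momentum lags. It is stationary, and it uses only samples that have arrived.

**Theorem 1 (Upper bound).** *Consider any arrival profile and any process with condition number at most $\kappa$. Suppose that $\tau^2\ge4\kappa(1+H(\tau))$, which holds for $\tau=4\tau_*$. Then (6) satisfies, for all $t\ge0$,*
$$\mathbb E\|\mathbf\Delta_t\|^2\le45\,\kappa\,\tau^3\Big(1+\frac1\tau\Big)^{-t}\|\mathbf\Delta_0\|^2.$$
*In particular, $O(\tau_*\log(2\kappa/\epsilon))$ rounds suffice for $\mathbb E\|\mathbf\Delta_t\|^2\le\epsilon\|\mathbf\Delta_0\|^2$.*

**Remark 1.** Without delays, $\Gamma$ is the constant $\gamma=1/\tau+1/m$. Then (6) is ordinary heavy ball, with step $\rho/(1+\gamma)$ and momentum $\beta(1-\gamma)/(1+\gamma)$. This recovers the iteration complexity of [1] with explicit small constants.

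**Remark 2.** If there are $k$ distinct delays below $\tau$, then (5) and (6) need $O(k)$ vector operations per worker and round. Rounding positive delays up to powers of two at most doubles $\tau_*$ and gives $k=O(\log2\kappa)$. Past vectors must be stored for about as long as the largest delay used.

**Corollary 1 (Every connected network).** *In Example 1, with $\kappa\ge2$, relative error $\epsilon$ is reached in*
$$O\big((\kappa/m+\sqrt{\kappa\log\kappa})\log(\kappa/\epsilon)\big)$$
*rounds. On balanced binary trees and square grids, $\sqrt{\kappa\log\kappa}$ can be replaced by $\sqrt\kappa$.*

The next theorem shows that (3) is the right formula for every profile, including the logarithm on the path.

**Theorem 2 (Stationary methods).** *Fix any arrival profile, $\kappa\ge16$, and an integer $\tau\ge1$. Suppose that a stationary method satisfies $\mathbb E\Delta_t^2=O((1+1/\tau)^{-t})$ on every Bernoulli instance, with constants that may depend on the instance. Then $\tau\gtrsim\tau_*$.*

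For time-varying methods we obtain a bound with a maximum in place of the sum. Let $M(\tau)=\max_{1\le r\le\tau}r/V(r-1)$, taken over integers $r$. Let $\tau_\circ$ be the least positive integer with $\tau_\circ^2\ge\kappa(1+M(\tau_\circ))$.

**Theorem 3 (All linear methods).** *Fix any arrival profile, $\kappa\ge16$, and $\epsilon\in(0,1)$. If a linear method satisfies $\mathbb E\Delta_T^2\le\epsilon$ on every Bernoulli instance, then $T\gtrsim\tau_\circ\log(1/\epsilon)$. Moreover,*
$$\tau_\circ\le\tau_*\lesssim\tau_\circ\sqrt{\log\kappa}.$$

**Remark 3.** In every row of the table except the path, $\tau_\circ\asymp\tau_*$. In those cases, for $\epsilon\le1/\kappa$, method (6) is optimal up to a constant among all linear methods.

### 4.1 Proof sketch

For a stationary method, define the formal power series
$$K_i(z)=\sum_{k>d_i}h_{k,i}z^k,\qquad K=\sum_iK_i,$$
$$G_{\lambda,i}=\frac{K_i}{1+\lambda K},\qquad G_\lambda=\sum_iG_{\lambda,i},\qquad B_\lambda=\frac{1-\lambda G_\lambda}{1-z}.$$
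In an eigendirection of $\bar{\mathbf\Pi}$ with eigenvalue $\lambda$, the series $B_\lambda$ describes the mean error. The series $G_{\lambda,i}$ describes the response to noise in sample $i$. Noise creates error and error creates noise, so convergence depends on the gain of this loop.

**Lemma 1 (Noise gain).** *Consider a stationary method and a radius $R>0$.*

*(a) Suppose that $\lambda\sum_i\mathcal E_R(G_{\lambda,i})\le\theta<1$ and $\mathcal E_R(B_\lambda)\le b$ for every nonzero eigenvalue $\lambda$ of $\bar{\mathbf\Pi}$. Then*
$$\sum_tR^{2t}\,\mathbb E\|\mathbf\Delta_t\|_{\bar{\mathbf\Pi}}^2\le\frac b{1-\theta}\|\mathbf\Delta_0\|^2_{\bar{\mathbf\Pi}}.$$

*(b) On a Bernoulli instance, if $\sum_tR^{2t}\,\mathbb E\Delta_t^2<\infty$, then $\mathcal E_R(B_\lambda)<\infty$ and $\lambda(1-\lambda)\sum_i\mathcal E_R(G_{\lambda,i})\le1$.*

#### 4.1.1 Upper bound: matching friction to noise

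In generating functions, (5) reads $\hat{\mathbf g}(z)=\sum_iW_i(z)\mathbf g_i(z)$ for scalar polynomials $W_i$. The friction $\Gamma$ is chosen to match their total power.

**Lemma 2 (Noise spectrum).** *We have $\sum_iW_i=1$, and $z^{d_i}$ divides $W_i$. On the circle $|z|=1/\rho$,*
$$\operatorname{Re}\Gamma(z)=\frac1\tau+\sum_i|W_i(z)|^2.$$
*Moreover, $0<\Gamma(1)\le(1+2H(\tau))/\tau$.*

An oscillator driven by noise with the same spectrum as its friction obeys a variance bound that does not depend on that spectrum.

**Lemma 3 (Equipartition).** *Let $\gamma$ be a real polynomial with $\operatorname{Re}\gamma>0$ on the unit circle, and let $0<p<1$. Then*
$$D(\zeta)=(1-\zeta)^2+4p\zeta+(1-\zeta^2)\gamma(\zeta)$$
*has no zero in the closed unit disk, and*
$$\Big\langle\frac{\operatorname{Re}\gamma}{|D|^2}\Big\rangle_1\le\frac1{16p(1-p)}.$$

Together these lemmas give noise gain at most $2/3$. The profile enters only through $\Gamma(1)$, which is controlled by $H(\tau)$. Appendix A has the details.

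#### 4.1.2 Lower bound: the budget on friction

From any convergent stationary method we construct a holomorphic function $\phi$ with positive real part. Its boundary values $\operatorname{Re}\phi$ measure friction, and a weighted integral of them equals a number $A\asymp\tau/\sqrt\kappa$. Lemma 1(b) limits the noise wherever the friction is small. The delays force noise to be present at each frequency scale. Combining these facts gives $1+H(\tau)\lesssim A^2$, which is Theorem 2 (Appendix B).

For Theorem 3, we view the output as a polynomial in the samples. It involves few early samples and has low degree in the late ones. Both facts limit its growth in the complex plane (Appendix C).

## 5 Conclusions

Momentum can use a mini-batch without waiting for it. The cost of late arrival is the sum $\sum_r1/V(r)$, and this is sharp for stationary linear methods on every profile. Whether time-varying coefficients can remove the factor $\sqrt{\log\kappa}$ on the path remains open. Our results concern quadratics with identically distributed workers. The lower bounds do not cover adaptively chosen coefficients, or workers that evaluate gradients at iterates of their own.

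## References

[1] S. Garg and M. Dereziński. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.

[2] M. Dereziński and X. Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909, 2026.

[3] R. Bollapragada, T. Chen and R. Ward. On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553, 2022.

[4] B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. NeurIPS, 2021.

[5] D. Morwani, A. Meterez, P. Nair and S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.

[6] A. Agarwal and J. Duchi. Distributed delayed stochastic optimization. arXiv:1104.5525, 2011.

[7] Y. Arjevani, O. Shamir and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. arXiv:1806.10188, 2018.

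[8] B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222, 2018.

[9] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat and W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.

[10] A. Tyurin and P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.

[11] T. Vogels, H. Hendrikx and M. Jaggi. Beyond spectral gap: the role of the topology in decentralized learning. NeurIPS, 2022.

[12] L. Zhu, H. Lin, Y. Lu, Y. Lin and S. Han. Delayed gradient averaging: tolerate the communication latency for federated learning. NeurIPS, 2021.

[13] R. Kubo. The fluctuation-dissipation theorem. *Reports on Progress in Physics* 29, 1966.

[14] S. Mandt, M. Hoffman and D. Blei. Stochastic gradient descent as approximate Bayesian inference. arXiv:1704.04289, 2017.

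[15] J. Willems and G. Blankenship. Frequency domain stability criteria for stochastic systems. *IEEE Transactions on Automatic Control* 16, 1971.

[16] D. Yarotsky and M. Velikanov. SGD with memory: fundamental properties and stochastic acceleration. arXiv:2410.04228, 2024.

[17] V. Ugrinovskii, I. Petersen and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica* 155, 2023.

## Appendix A. Convergence analysis for matched friction

**Proof of Lemma 1.** Let $\mathbf n_{t,i}=(\mathbf\Pi_{t,i}-\bar{\mathbf\Pi})\mathbf\Delta_t$. In lexicographic order of $(t,i)$, these vectors are martingale differences. The samples of one mini-batch are identically distributed and independent of $\mathbf\Delta_t$. Hence $\mathbf\Sigma_t=\mathbb E[\mathbf n_{t,i}\mathbf n_{t,i}^\top]$ does not depend on $i$. Since $\mathbf\Pi_{t,i}^2\preceq\mathbf\Pi_{t,i}$,
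$$\operatorname{tr}\mathbf\Sigma_t\le e_t:=\mathbb E\|\mathbf\Delta_t\|^2_{\bar{\mathbf\Pi}}.$$

By (4), as formal power series,
$$\mathbf\Delta(z)=\frac{\mathbf\Delta_0}{1-z}-\sum_iK_i(z)\big(\bar{\mathbf\Pi}\mathbf\Delta(z)+\mathbf n_i(z)\big).$$
The coefficients of $z^t$ in $B_\lambda$ and $G_{\lambda,i}$ are polynomials in $\lambda$. Let $\mathbf B_t$ and $\mathbf G_{t,i}$ be their values at $\bar{\mathbf\Pi}$. Solving the last display gives
$$\mathbf\Delta_t=\mathbf B_t\mathbf\Delta_0-\sum_{u<t}\sum_i\mathbf G_{t-u,i}\,\mathbf n_{u,i}.\tag{7}$$
By orthogonality,
$$e_t=\|\mathbf B_t\mathbf\Delta_0\|^2_{\bar{\mathbf\Pi}}+\sum_{u<t}\operatorname{tr}\Big(\mathbf\Sigma_u\sum_i\bar{\mathbf\Pi}\,\mathbf G_{t-u,i}^2\Big).$$
The hypothesis of (a) implies $\sum_{k,i}R^{2k}\bar{\mathbf\Pi}\,\mathbf G_{k,i}^2\preceq\theta\mathbf I$. So for every finite $T$,
$$\sum_{t\le T}R^{2t}e_t\le b\,e_0+\theta\sum_{u\le T}R^{2u}e_u,$$
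which proves (a).

On a Bernoulli instance, $\mathbb E\,n_{t,i}^2=\lambda(1-\lambda)\mathbb E\Delta_t^2$. By (7), the sum $E=\sum_tR^{2t}\,\mathbb E\Delta_t^2\ge1$ satisfies
$$E=\mathcal E_R(B_\lambda)+\lambda(1-\lambda)E\sum_i\mathcal E_R(G_{\lambda,i}).$$
This proves (b). ∎

**Proof of Lemma 2.** Let $\mathbf a_r\in\mathbb R^m$ have entries $\mathbf 1[d_i\le r]/V(r)$. By (5),
$$(W_i(z))_{i=1}^m=\mathbf a_0+\sum_{r=1}^{\tau-1}z^r(\mathbf a_r-\mathbf a_{r-1})=\mathbf a_{\tau-1}+\sum_{r=1}^{\tau-1}(1-z^r)(\mathbf a_{r-1}-\mathbf a_r).$$
The entries of $\mathbf a_r$ sum to one, and its $i$-th entry vanishes for $r<d_i$. This gives the first two claims.

We have $\mathbf a_r^\top\mathbf a_{r'}=1/V(\max\{r,r'\})$. Therefore the vectors $\mathbf a_{r-1}-\mathbf a_r$ are orthogonal to each other and to $\mathbf a_{\tau-1}$, and their squared norms are $q_r$. It follows that
$$\sum_i|W_i(z)|^2=\frac1{V(\tau-1)}+\sum_{r=1}^{\tau-1}q_r|1-z^r|^2.$$
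On $|z|=1/\rho$ we have $|1-z^r|^2=1+\beta^{-r}-2\operatorname{Re}z^r$, which proves the identity.

Finally, $0\le\beta^{-r}-1\le e^{r/\tau}-1\le2r/\tau$ for $r\le\tau$. Summation by parts gives $\sum_{r=1}^{\tau-1}rq_r=H(\tau)-\tau/V(\tau-1)$. Substituting these into $\Gamma(1)$ gives the last claim. ∎

**Proof of Lemma 3.** By the minimum principle, $\operatorname{Re}\gamma>0$ on the closed disk. For $\zeta\ne\pm1$,
$$\frac{D(\zeta)}{1-\zeta^2}=p\,\frac{1+\zeta}{1-\zeta}+(1-p)\frac{1-\zeta}{1+\zeta}+\gamma(\zeta).$$
The first two terms have positive real part inside the disk and zero real part on the circle. Also $D(1)=4p$ and $D(-1)=4(1-p)$. So $D$ has no zero in the closed disk.

The function $Y=(1-\zeta^2)/D$ is thus holomorphic there. On the circle, $\operatorname{Re}Y=|1-\zeta^2|^2\operatorname{Re}\gamma/|D|^2$. Poisson's formula at $x\in(-1,1)$ gives
$$\Big\langle\frac{\operatorname{Re}Y}{|\zeta-x|^2}\Big\rangle_1=\frac{Y(x)}{1-x^2}=\frac1{D(x)}.$$
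Letting $x\to\pm1$ and using Fatou's lemma,
$$\Big\langle|1\pm\zeta|^2\,\frac{\operatorname{Re}\gamma}{|D|^2}\Big\rangle_1\le\frac1{D(\pm1)}.$$
Add these two inequalities and use $|1+\zeta|^2+|1-\zeta|^2=4$. ∎

**Finishing the proof of Theorem 1.** Let $R=1/\rho$ and $\lambda\in[1/\kappa,1]$. For method (6), $K_i=\rho zW_i/((1-z)Q)$. Writing $D_\lambda=(1-z)Q+\rho\lambda z$, we get
$$G_{\lambda,i}=\frac{\rho zW_i}{D_\lambda},\qquad G_\lambda=\frac{\rho z}{D_\lambda},\qquad B_\lambda=\frac Q{D_\lambda}.$$
Put $\zeta=\rho z$. Since $(1-z)(1-\beta z)=(1-\zeta)^2-(1-\rho)^2z$,
$$D_\lambda=(1-\zeta)^2+(\lambda-\delta)\zeta+(1-\zeta^2)\Gamma(\zeta/\rho),\qquad\delta=\frac{(1-\rho)^2+(1-\beta)\Gamma(1)}\rho.$$
Using $\rho\ge\beta$, $(1-\beta)/\beta=1/\tau$ and Lemma 2,
$$0<\delta\le\frac1\tau\Big(\frac1\tau+\Gamma(1)\Big)\le\frac{2(1+H(\tau))}{\tau^2}\le\frac1{2\kappa}\le\frac\lambda2.$$
Thus $p=(\lambda-\delta)/4$ lies in $[\lambda/8,1/4]$. By Lemmas 2 and 3, $D_\lambda$ has no zero in $|z|\le R$, and
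$$\lambda\sum_i\mathcal E_R(G_{\lambda,i})+\frac\lambda\tau\,\mathcal E_R(G_\lambda)=\lambda\Big\langle\frac{\operatorname{Re}\Gamma}{|D_\lambda|^2}\Big\rangle_R\le\frac{\lambda}{16p(1-p)}\le\frac23.$$

On $|z|=R$ we have $|1-z|\ge\sqrt{1+1/\tau}-1\ge1/(3\tau)$. Since $G_\lambda(0)=0$,
$$\mathcal E_R(B_\lambda)\le9\tau^2\big(1+\lambda^2\mathcal E_R(G_\lambda)\big)\le9\tau^2(1+2\tau/3)\le15\tau^3.$$
Lemma 1(a) now gives
$$\mathbb E\|\mathbf\Delta_t\|^2_{\bar{\mathbf\Pi}}\le45\tau^3(1+1/\tau)^{-t}\|\mathbf\Delta_0\|^2_{\bar{\mathbf\Pi}}.$$

If $\bar{\mathbf\Pi}\mathbf x=0$, then $\mathbf\Pi_{t,i}\mathbf x=0$ almost surely. Hence every $\mathbf\Delta_t$ lies in $\operatorname{range}(\bar{\mathbf\Pi})$, where $\|\cdot\|^2/\kappa\le\|\cdot\|^2_{\bar{\mathbf\Pi}}\le\|\cdot\|^2$. This proves the stated bound.

By Proposition 1, $4\kappa(1+H(4\tau_*))\le16\kappa(1+H(\tau_*))\le(4\tau_*)^2$, so $\tau=4\tau_*$ is admissible. The round count follows from $\tau_*\le\lceil2\kappa\rceil$. ∎

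## Appendix B. Lower bound for stationary methods

Assume the hypotheses of Theorem 2, and set
$$\mu=\frac1\kappa,\qquad\ell=\frac12-\mu\in\Big[\frac14,\frac12\Big],\qquad\sigma=\frac1{8\tau},\qquad R=\frac{1+\sigma}{1-\sigma}.$$
Then $1<R^2=1+4\sigma/(1-\sigma)^2<1+1/\tau$. Lemma 1(b) applies at every radius below $\sqrt{1+1/\tau}$. So for $\lambda\in[\mu,1/2]$, the series $B_\lambda$ and $G_{\lambda,i}$ are holomorphic in $|z|<\sqrt{1+1/\tau}$, and
$$\lambda(1-\lambda)\Big\langle\sum_i|G_{\lambda,i}|^2\Big\rangle_R\le1.\tag{8}$$
Evaluating $(1-z)B_\lambda=1-\lambda G_\lambda$ at $z=1$ gives $G_\lambda(1)=1/\lambda$.

Abbreviate $G_i=G_{\mu,i}$, $G=G_\mu$ and $N=\sum_i|G_i|^2$. The definitions give
$$G_{\lambda,i}\,\big(1+(\lambda-\mu)G\big)=G_i.\tag{9}$$
The factor in parentheses never vanishes. Indeed, at a zero, summing (9) over $i$ would give $G=0$, and the factor would equal one. Since this holds for all $\lambda\in(\mu,1/2]$, the function $1+\ell G$ omits $(-\infty,0]$. Therefore the principal branch
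$$\phi=(1+\ell G)^{-1/2}$$
is holomorphic, has positive real part, and is real on the real axis.

From now on we regard all functions as functions of $s$, where $z=R(1-s)/(1+s)$ and $\operatorname{Re}s\ge0$. They are bounded and continuous up to the imaginary axis. The points $z=0$ and $z=1$ become $s=1$ and $s=\sigma$. Hence $\phi(1)=1$ and $\phi(\sigma)=\sqrt{2\mu}$.

For $s>0$, let $dP_s=\frac{s\,d\omega}{\pi(s^2+\omega^2)}$ be the Poisson measure on the axis $\{\mathrm i\omega\}$. Then $P_1$ is the uniform measure on $|z|=R$, and $dP_s\le s^{-1}dP_1$ for $s\le1$. Poisson's formula gives the friction budget:
$$\frac{\phi(s)}s=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}\phi(\mathrm i\omega)}{s^2+\omega^2}\,d\omega.\tag{10}$$
Put $A=\phi(\sigma)/\sigma$, so that $A^2=128\tau^2/\kappa$. The right side of (10) decreases in $s$. So $\phi(s)\le As$ for $s\ge\sigma$, and taking $s=1$ shows $A\ge1$.

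**Lemma 4 (Noise needs friction).** *For $y>0$, let $\chi=|\phi|/y+y/|\phi|$. Then*
$$\int\frac{N}{\chi^5\operatorname{Re}\phi}\,dP_1\le\frac{288}{y^3}.$$

*Proof.* For $x>0$, take $\lambda=\mu+\ell x/(1+x)$. Then
$$1+(\lambda-\mu)G=\frac{\phi^2+x}{(1+x)\phi^2},\qquad\lambda(1-\lambda)\ge\frac x{8(1+x)}.$$
By (8) and (9),
$$\int\frac{x\,|\phi|^4N}{|\phi^2+x|^2}\,dP_1\le8.$$
Integrate this against the probability density $y^2/(x+y^2)^2$ on $x>0$, and exchange the integrals.

At each boundary point, keep only $x\in[\,|\phi|^2,\ |\phi|^2+|\phi|\operatorname{Re}\phi\,]$. Since $\big|\phi^2+|\phi|^2\big|=2|\phi|\operatorname{Re}\phi$, on this interval
$$|\phi^2+x|\le3|\phi|\operatorname{Re}\phi,\qquad\frac{xy^2}{(x+y^2)^2}\ge\frac1{4\chi^2}.$$
We obtain
$$\int\frac{|\phi|^3N}{36\,\chi^2\operatorname{Re}\phi}\,dP_1\le8.$$
The claim follows from $|\phi|\ge y/\chi$. ∎

For the next two lemmas, fix a real $r\in[16A,\tau]$, if there is one. Put $s=8/r$ and $y=\phi(s)$, and define $\chi$ with this $y$. Then $\sigma\le s\le1/2$ and $y\le As\le1/2$. Write $\|g\|_p=(\int|g|^p\,dP_s)^{1/p}$ for $p>0$.

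The functions $\phi^{\pm1/2}$ have argument at most $\pi/4$ in absolute value. Therefore
$$\int|\phi|^{\pm1/2}dP_s\le\sqrt2\int\operatorname{Re}\phi^{\pm1/2}\,dP_s=\sqrt2\,y^{\pm1/2},$$
and so
$$\int\chi^{1/2}\,dP_s\le2\sqrt2.\tag{11}$$

**Lemma 5 (Delay forces noise).** *We have $\|N\|_{1/14}\ge4^{-14}\,y^{-4}/V(r)$.*

*Proof.* Recall that $G=(\phi^{-2}-1)/\ell$. At the point $s$ this gives $G(s)\ge y^{-2}$. On the boundary it gives $|G|\le8\chi^2/y^2$. By (11) and $\chi\ge1$,
$$\int|G|^{1/7}dP_s\le8^{1/7}\cdot2\sqrt2\;y^{-2/7}\le4y^{-2/7}.$$

Let $U=\sum_{i:\,d_i\le r}G_i$. Since $z^{d_i+1}$ divides $G_i$, the function $(G-U)/(z/R)^{\lceil r\rceil}$ is holomorphic. On the boundary its modulus is $|G-U|$. At the point $s$ we have $|z/R|^{\lceil r\rceil}\le e^{-2sr}=e^{-16}$.

Positive powers of the modulus of a holomorphic function are subharmonic, and $e^{-16/7}<1/8$. Hence
$$\begin{aligned}y^{-2/7}&\le|U(s)|^{1/7}+|(G-U)(s)|^{1/7}\\&\le\int|U|^{1/7}dP_s+\frac18\int\big(|G|^{1/7}+|U|^{1/7}\big)\,dP_s\\&\le\frac98\int|U|^{1/7}dP_s+\frac12\,y^{-2/7}.\end{aligned}$$
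Thus $\int|U|^{1/7}dP_s\ge y^{-2/7}/4$. By Cauchy–Schwarz, $|U|^2\le V(r)N$, and the claim follows. ∎

**Lemma 6 (Friction at one scale).** *With $\Lambda_s(\omega)=s|\omega|/(s^2+\omega^2)$,*
$$\frac1{V(r)}\lesssim A\int\Lambda_s\operatorname{Re}\phi\;dP_s.$$

*Proof.* Apply the generalized Hölder inequality with $14=1+1+10+2$:
$$\|N\|_{1/14}\le\Big\|\frac N{\chi^5\operatorname{Re}\phi}\Big\|_1\cdot\|\Lambda_s\operatorname{Re}\phi\|_1\cdot\|\chi^5\|_{1/10}\cdot\|\Lambda_s^{-1}\|_{1/2}.$$
The first factor is at most $288/(sy^3)$, by Lemma 4 and $dP_s\le s^{-1}dP_1$. The third is at most $8^5$, by (11). The fourth does not depend on $s$, and it is finite because $\int_{\mathbb R}|\omega|^{-1/2}(1+\omega^2)^{-1/2}d\omega<\infty$.

Lemma 5 therefore gives $1/V(r)\lesssim(y/s)\,\|\Lambda_s\operatorname{Re}\phi\|_1$. Finally, $y/s\le A$. ∎

**Finishing the proof of Theorem 2.** We have $H(\tau)=\int_0^\tau dr/V(r)$. The range $r\le16A$ contributes at most $16A$. On the remaining range, apply Lemma 6 and substitute $r=8/s$:
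$$H(\tau)\lesssim A+A\int_\sigma^\infty\int_{\mathbb R}\frac{\Lambda_s(\omega)\operatorname{Re}\phi(\mathrm i\omega)}{\pi(s^2+\omega^2)}\,d\omega\,\frac{ds}s.$$
Use $s^2+\omega^2\ge\sigma^2+\omega^2$ in the displayed denominator, and note that $\int_0^\infty\Lambda_s(\omega)\,ds/s=\pi/2$ for $\omega\ne0$. By (10), the double integral is at most $\pi A/2$. Since $A\ge1$,
$$1+H(\tau)\lesssim A^2\asymp\tau^2/\kappa.$$
Proposition 1 now gives $\tau_*\lesssim\tau$. ∎

## Appendix C. Lower bound for time-varying methods

We prove Theorem 3, keeping $\mu=1/\kappa$ and $\ell=1/2-\mu$. Fix an integer $r\ge0$. Call sample $i$ *early* if $d_i<r$, and *late* otherwise. Each mini-batch has $v=V(r-1)$ early samples, with $v=0$ when $r=0$.

**Step 1: A polynomial in two variables.** By induction in (4), $\Delta_t$ is a multilinear polynomial in the scalars $\Pi_{u,i}$ with $u<t$, and its constant term is one. A late variable $\Pi_{u,i}$ enters (4) only when $u\le t-r-1$. So each monomial of $\Delta_t$ contains at most $t/(r+1)$ late variables.

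Let $X(a,b)$ be $\Delta_T$ with all early variables set to $a$ and all late variables set to $b$. Then $X(0,0)=1$ and $\deg_bX\le T/(r+1)$.

Consider the instance with mean $\lambda$. Taking the conditional expectation of $\Delta_T$ given the early variables replaces the late ones by $\lambda$. The result has second moment at most $\epsilon$. Expand it in the orthonormal basis of products of the $Tv$ normalized early variables $(\Pi_{u,i}-\lambda)/\sqrt{\lambda(1-\lambda)}$. Cauchy–Schwarz gives, for all $a\in\mathbb C$ and $\lambda\in[\mu,1/2]$,
$$|X(a,\lambda)|^2\le\epsilon\Big(1+\frac{|a-\lambda|^2}{\lambda(1-\lambda)}\Big)^{Tv}.\tag{12}$$

**Step 2: Growth in a strip.** Put $a(\zeta)=\mu+\ell\sin^2\zeta$ and $\Phi(\zeta)=X(a(\zeta),a(\zeta))$. This function is entire and periodic, hence bounded on horizontal strips. By (12), $|\Phi|^2\le\epsilon$ on the real axis. Also $\Phi(\mathrm i\eta_0)=1$, where $\sinh\eta_0=\sqrt{\mu/\ell}$, and $\eta_0\le2/\sqrt\kappa$.

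Let $\eta\in[2/\sqrt\kappa,1/2]$ and $\zeta=\theta+\mathrm i\eta$. Let $x_0$ be the point of $[\eta,1-\eta]$ closest to $|\sin\theta|$, and define
$$J=\{\mu+\ell x^2:\ x_0\le x\le x_0+\eta\}\subseteq[\mu,1/2].$$
We have $|\sin\zeta-\sin\theta|\le2\eta$. For $x\in[x_0,x_0+\eta]$, one of the numbers $|\sin\zeta\pm x|$ is therefore at most $4\eta$. The other is at most $2x+4\eta\le8x_0$. Consequently, for $\lambda\in J$,
$$|a(\zeta)-\lambda|\le32\,\ell\eta x_0,\qquad\lambda(1-\lambda)\ge\ell x_0^2/2,\qquad|J|\ge2\ell\eta x_0.$$

By (12), $|X(a(\zeta),\lambda)|^2\le\epsilon\,e^{CTv\eta^2}$ on $J$. The affine map taking $J$ to $[-1,1]$ sends $a(\zeta)$ to a point of modulus at most $32$. By Bernstein's growth lemma, a polynomial $P$ of degree at most $k$ satisfies $|P(x)|\le(2|x|+1)^k\max_{[-1,1]}|P|$ for all $x\in\mathbb C$. Applying this in the second variable of $X$ gives
$$|\Phi(\zeta)|^2\le\epsilon\exp\Big(CT\Big(v\eta^2+\frac1{r+1}\Big)\Big)\qquad\text{when }\operatorname{Im}\zeta=\eta.$$
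Hadamard's three-lines theorem at the point $\mathrm i\eta_0$ now yields
$$\log\frac1\epsilon\lesssim\frac T{\sqrt\kappa}\Big(v\eta+\frac1{(r+1)\eta}\Big).\tag{13}$$

**Step 3: Choosing the scale.** Let $\tau=\tau_\circ-1\ge\tau_\circ/2$. By minimality, $\tau^2<\kappa(1+M(\tau))$.

If $M(\tau)\le1$, then $\tau<\sqrt{2\kappa}$. In this case (13) with $r=0$ and $\eta=1/2$ proves the claim.

Otherwise, take $r\le\tau$ attaining $M(\tau)$, so that $\tau^2<2\kappa r/v$. With $\eta=\max\{2/\sqrt\kappa,\ 1/(2\sqrt{rv})\}$, inequality (13) gives
$$\log\frac1\epsilon\lesssim T\Big(\frac v\kappa+\sqrt{\frac v{\kappa r}}\Big)\lesssim\frac T\tau.$$

**Step 4: Comparing the time scales.** Since $V$ is nondecreasing, $M\le H$, and so $\tau_\circ\le\tau_*$. Conversely, $1/V(r-1)\le M(\tau_\circ)/\min\{r,\tau_\circ\}$ for every integer $r\ge1$. Summing gives
$$H(k\tau_\circ)\le(k+\log\tau_\circ)\,M(\tau_\circ).$$
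Take $k=\lceil1+\sqrt{\log\tau_\circ}\,\rceil$, so that $k^2\ge k+\log\tau_\circ$. Then $(k\tau_\circ)^2\ge\kappa(1+H(k\tau_\circ))$. Hence $\tau_*\le k\tau_\circ\lesssim\tau_\circ\sqrt{\log\kappa}$. ∎

## Appendix D. Proofs omitted from Sections 3 and 4

**Proof of Proposition 1.** Since $1/V$ is nonincreasing, $H(k\tau)\le kH(\tau)$. If $k\tau^2\ge\kappa(1+H(\tau))$, multiplying by $k$ gives $(k\tau)^2\ge\kappa(1+H(k\tau))$. The bound $H(\tau)\le\tau$ gives $\tau_*\le\lceil2\kappa\rceil$.

Finally, $\tau_*\ge2$, and minimality gives $(\tau_*-1)^2<\kappa(1+H(\tau_*))$. Thus
$$\kappa\Big(1+\frac{\tau_*}{m_{\rm eff}}\Big)\le\tau_*^2\le4\kappa\Big(1+\frac{\tau_*}{m_{\rm eff}}\Big),$$
which is the last claim. ∎

**Proof of Corollary 1.** Pass the iterates down a breadth-first spanning tree. A worker $i$ at depth $k$ receives $\mathbf w_u$ in round $u+k$. By Lemma 2, its contribution to $\hat{\mathbf g}_t$ is a fixed combination of its own gradients at iterates $\mathbf w_u$ with $u\le t-2k$. It can form this vector in round $t-k$, add the contributions just received from its children, and send the sum to its parent. The server then has $\hat{\mathbf g}_t$ in round $t$. Each tree edge carries one vector per direction and round.

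Connectivity gives $V(r)\ge\min\{\lfloor r/2\rfloor+1,m\}$, so $H(\tau)\le2(1+\log\tau)+\tau/m$. On balanced binary trees and square grids, $V(r)\gtrsim\min\{(r+1)^2,m\}$, so $H(\tau)\lesssim1+\tau/m$. Now apply Proposition 1 and Theorem 1. ∎

**The table and Remark 3.** For no delay, trees and grids, $1+H(\tau)\asymp1+M(\tau)\asymp1+\tau/m$. This gives $\tau_*\asymp\tau_\circ\asymp\kappa/m+\sqrt\kappa$.

When all samples but one are delayed by $d$, both $H(\tau)$ and $M(\tau)$ are of order $\min\{\tau,d\}+\tau/m$. For $1\le d\le\kappa$, this gives $\tau_*\asymp\tau_\circ\asymp\kappa/m+\sqrt{\kappa d}$.

On a path, $1+H(\tau)\asymp1+\log\min\{\tau,m\}+\tau/m$. If $m\ge\kappa^{1/4}$, the logarithm at $\tau=\tau_*$ is of order $\log\kappa$. Otherwise $\kappa/m$ dominates $\sqrt{\kappa\log\kappa}$. In both cases $\tau_*\asymp\kappa/m+\sqrt{\kappa\log\kappa}$.

**Remark 2.** The number $q_r$ and the vector $\mathbf a_r-\mathbf a_{r-1}$ vanish unless $r$ is one of the delays. So $(1-z)Q$ and each $W_i$ have $O(k)$ nonzero coefficients. After rounding, the new profile satisfies $V'(r)\ge V(r/2)$. Hence $H'(2\tau)\le2H(\tau)$, and $\tau_*'\le2\tau_*$.
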